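# A sharp Dvoretzky–Kiefer–Wolfowitz inequality for the distance between the empirical distribution function and its concave majorant

Claude

*Autonomous unpublished manuscript*

**Abstract:** Let $F_n$ be the empirical distribution function of a sample from a non-increasing density on $[0,\infty)$, let $\hat F_n$ be its least concave majorant, and let $S_n=\sqrt n\sup(\hat F_n-F_n)$. We show that for every $n$ and every $x\ge1$, the probability $P(S_n>x)$ is at most its limiting value under uniformity. Hence the monotonicity test based on $S_n$, with asymptotic critical values, has level $\alpha$ at every sample size if $\alpha\le0.439$. We also obtain $P(S_n>x)\le4e^{-2x^2}$ for all $n\ge2$ and $x>0$, where neither constant can be improved.

## 1 Introduction

A density on $[0,\infty)$ is non-increasing precisely when its distribution function is concave. One may therefore test monotonicity by comparing the empirical distribution function $F_n$ with its least concave majorant $\hat F_n$. Kulikov and Lopuhaä (2004) consider, among others, the statistics
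$$S_n=\sqrt n\,\sup_t\big(\hat F_n(t)-F_n(t)\big)\quad\text{and}\quad R_n=n^{p/2}\int(\hat F_n-F_n)^p\,dF_n .$$
They show that the uniform density is least favorable for both, and that under uniformity $S_n$ converges in distribution to $S=\sup_{[0,1]}(\hat W-W)$. Here $\hat W$ is the concave majorant of Brownian motion $W$ on $[0,1]$.

The supremum distance also appears in Carolan (2002) and, for regression, in Durot (2003). Balabdaoui and Pitman (2011) determined the distribution of $S$, and Balabdaoui and Filali (2012) tabulated it. Fang (2019) and Beare (2021) extended the asymptotic theory of such tests, and Elliott, Kudrin and Wüthrich (2022) use $S_n$ to detect p-hacking.

The comparison with the uniform density holds for each $n$, but the critical values come from the limit. In the simulations of Kulikov and Lopuhaä (2004), the nominal 5% test based on $S_n$ rejects the uniform density with frequencies 0.026, 0.041 and 0.059 for $n=100$, $1000$ and $10\,000$. This raises a question that does not seem to have been asked. Can the true level exceed the nominal one, or is $n=\infty$ the least favorable sample size?

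We prove that $n=\infty$ is least favorable at all levels $\alpha\le0.439$, and deduce that $P(S_n>x)\le4e^{-2x^2}$ for $n\ge2$. This is the counterpart for $S_n$ of the inequality of Dvoretzky, Kiefer and Wolfowitz (1956), whose sharp constant was found by Massart (1990); see also Reeve (2024). Massart's inequality itself, applied through $S_n\le2\sqrt n\sup|F_n-F|$, gives only $2e^{-x^2/2}$. The resulting 5% critical value is 2.72, whereas ours is 1.463. The bounds of Talagrand (1994), applied to intervals, give the right exponent, but with a polynomial factor and an unspecified constant.

The main difficulty is that the inequality becomes an equality as $n\to\infty$, so that a bound on the rate of convergence cannot decide it. We work instead from an exact formula, which comes from a description of $\hat F_n-F_n$ by random trees. This description, given in Section 2, also covers $R_n$, but we prove the comparison with the limit only for $S_n$. Section 3 contains the inequalities, and Section 4 the proofs.

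## 2 Exact distributions under uniformity

Choose a tree on $\{0,\dots,m-1\}$ uniformly at random, root it at 0, and give its edges independent lengths that are uniform on $[0,1]$. We call this a *weighted tree of size $m$*. The depth of a vertex is its distance to the root. Let $K_m$ be one plus the largest depth.

**Theorem 2.1** *Let $X_1,\dots,X_n$ be a uniform sample. Let $m_1,m_2,\dots$ be the cycle lengths of a uniform random permutation of $n$ objects and, given these, take independent weighted trees of sizes $m_1,m_2,\dots$. Then the multiset of the $n$ numbers $n(\hat F_n(X_i)-F_n(X_i))$ is distributed as the multiset of all depths. In particular,*
$$\sqrt n\,S_n\overset d=\max_iK^{(i)}_{m_i},\tag{2.1}$$
*where the $K_m^{(i)}$ are independent copies of $K_m$. Moreover, $K_m/m$ is distributed as Kuiper's statistic for $m$ observations.*

The decomposition into cycles is that of Spitzer (1956); see also Abramson and Pitman (2011). The passage to trees is close to constructions of Chassaing and Marckert (2001) and Lambert (2010).

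The trees lead to a renewal equation. Let $\Sigma_k$ be a random walk with steps uniform on $[0,1]$, let $p_k$ be the density of $\Sigma_k$, and let $\nu_y=\min\{k:\Sigma_k>y\}$. Write $\nu^{(j)}$ for a sum of $j$ independent copies of $\nu_y$, with $\nu^{(0)}=0$. For $y>1$ define
$$c_j(k)=\sum_{l\ge1}p_l(y)P\big(\nu^{(j-1)}=k-l\big),$$
$$\pi_m(k)=\prod_{i=0}^{k-1}\Big(1-\frac im\Big),\qquad\chi_m(k)=\Big(\frac{k(k+1)}m-1\Big)\pi_m(k).$$
Note that $c_j(k)=0$ for $k\le jy$, and that $\pi_m(k)=0$ for $k>m$.

**Theorem 2.2** *For $m\ge1$ and $y>1$,*
$$P(K_m>y)=\sum_{j\ge1}I_j(m,y),\quad\text{where}\quad I_j(m,y)=\sum_kc_j(k)\chi_m(k).\tag{2.2}$$

Other exact expressions for the tails of Kuiper's statistic were given by Stephens (1965). The advantage of (2.2) is that for $m\le y^2$ all its terms are nonnegative and can be matched with those of the limit.

## 3 Testing monotonicity at a fixed sample size

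Let $M$ be the maximum of a standard Brownian excursion. According to Kennedy (1976),
$$P(M>x)=2\sum_{j\ge1}(4j^2x^2-1)e^{-2j^2x^2}.\tag{3.3}$$
Theorem 1 of Balabdaoui and Pitman (2011) states that
$$S\overset d=\max_i\sqrt{\ell_i}\,M_i,\tag{3.4}$$
where $(\ell_i)$ is the uniform stick-breaking sequence and the $M_i$ are independent copies of $M$, independent of $(\ell_i)$.

We compare (2.1) with (3.4) at the height $y=x\sqrt n$. For $y\ge20$, each tree is dominated by an excursion, and an induction on $n$ applies. For $3\le y\le20$, we sum over the size of the tree first, and gain enough to pay for a union bound. In both ranges, $\pi_m(k)$ is bounded by a geometric sequence, in the spirit of the exponential martingale argument of Reeve (2024). The remaining cases have $n\le8$ and are computed exactly.

**Theorem 3.1** *Let the underlying density be non-increasing on $[0,\infty)$. Then for all $n\ge1$ and $x\ge1$,*
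$$P(S_n>x)\le P(S>x).$$

Since $S_1=1$, no smaller threshold for $x$ works for all $n$. According to the tables of Balabdaoui and Filali (2012), $P(S>1)=0.4390\ldots$, so the theorem covers all levels $\alpha\le0.439$. In particular, rejecting when $S_n$ exceeds 1.336, 1.463 or 1.720 gives tests of level 0.10, 0.05 and 0.01 for every $n$. These are the true quantiles of $S$, rounded upward. The simulated quantiles listed in Kulikov and Lopuhaä (2004) are slightly smaller.

**Theorem 3.2** *Let the underlying density be non-increasing on $[0,\infty)$. Then for all $n\ge2$ and $x>0$,*
$$P(S_n>x)\le4e^{-2x^2}.$$
*Moreover, $e^{2x^2}P(S>x)\to4$ as $x\to\infty$. Hence the exponent 2 cannot be increased and, with this exponent, the factor 4 cannot be decreased.*

**Remark 3.1** Lemma 4.5 also gives $P(K_m>x\sqrt m)\le P(M>x)$ for $m\ge400$ and $x\ge1$. Thus the asymptotic critical values of Kuiper's test are conservative in this range.

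## 4 Proofs

**Proof of Theorem 2.1:** The numbers in question depend only on the ratios of the spacings $X_{(i)}-X_{(i-1)}$, $1\le i\le n$, where $X_{(0)}=0$. We may therefore take the spacings to be independent exponentials.

The linear pieces of $\hat F_n$ on $[0,X_{(n)}]$ divide the spacings into blocks with increasing averages, in each of which the partial sums lie above their chord. Take an independent uniform permutation and group the spacings along its cycles. Rotate each cycle in the unique way that puts its partial sums above their chord, and order the cycles by their averages. This is Spitzer's bijection between permutations and arrangements, so the new sequence has the same law as the old one. It therefore suffices to study one rotated cycle, of length $m$.

If its partial sums are $s_1,\dots,s_m$, the values of $n(\hat F_n-F_n)$ at its points are $a_i=ms_i/s_m-i$. Before rotation, $(a_1,\dots,a_{m-1})$ is uniform on the simplex given by $a_{i+1}\ge a_i-1$, where $a_0=a_m=0$. After rotation, it is uniform on the part where all $a_i\ge0$.

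Let $0=x_0<x_1<\dots<x_{m-1}$ be the ordered values. Build an admissible arrangement by inserting them in increasing order, starting from the final entry $x_0$. Each $x_i$ must be placed immediately before some $x_l$ with $l<i$ and $x_i-x_l\le1$. Conversely, deleting the largest value preserves admissibility. The density of the ordered values is thus proportional to
$$\prod_{i=1}^{m-1}\#\{l<i:x_i-x_l\le1\}.$$
This product also counts the trees compatible with these depths. For each tree, the map from edge lengths to depths has Jacobian one. Hence the two laws agree.

Finally, $n(\hat F_n-F_n)$ increases between observations and drops by one at each of them, which gives (2.1). Also $1+\max a_i$ equals one plus the range of the $a_i$ before rotation. This is $m$ times Kuiper's statistic for $m$ uniform points on a circle. ∎

**Proof of Theorem 2.2:** We work with formal power series in $z$. Let
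$$\tau=\sum_{m\geq1}\frac{m^{m-1}}{m!}z^m,\qquad h_y=\sum_{m\geq1}\frac{m^{m-1}}{m!}P(K_m\le y)z^m,$$
so that $\tau=ze^\tau$. We have $h_y=0$ for $y<1$. Removing the root of the tree gives $h_y=z\exp\int_{y-1}^yh_t\,dt$ for $y\ge1$. Therefore $V(y)=\exp(\tau y-\int_0^yh_t\,dt)$ satisfies
$$V'(y)=\tau V(y)-\tau V(y-1)1_{\{y>1\}},\qquad V(0)=1.\tag{4.5}$$
Equivalently, $V(y)=1+\tau\int_{(y-1)_+}^yV$, which has the solution
$$V(y)=\sum_{k\ge0}\tau^kP(\Sigma_k\le y)=\frac{1-E\tau^{\nu_y}}{1-\tau}.$$
It follows that
$$\tau-h_y=\frac{V'(y)}{V(y)}=(1-\tau)\sum_{j\ge1}\sum_kc_j(k)\tau^k.$$
By Lagrange inversion, the coefficient of $m^{m-1}z^m/m!$ in $\tau^k$ is $k\pi_m(k)$. Since $k\pi_m(k)-(k+1)\pi_m(k+1)=\chi_m(k)$, this proves (2.2). ∎

For fixed $y\ge1$, put
$$A(t)=\int_0^tP(\sqrt sM>y)\frac{ds}s,\qquad B(n)=\sum_{m=1}^n\frac{P(K_m>y)}m.$$
A uniform permutation has on average $1/m$ cycles of length $m\le n$. Hence, under uniformity,
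$$P(\sqrt n\,S_n>y)\le B(n).\tag{4.6}$$

We will use the functions
$$g(v)=\int_0^\infty\frac{e^{-s}}{v+s}\,ds,\qquad\gamma(v)=2-g(v).$$
They satisfy $1/(v+1)\le g(v)<1/v$ and $g'=g-1/v$. From tables of the exponential integral, $\gamma(2)=1.63867\ldots$ and $\gamma(25/8)=1.746\ldots$. On $v\ge1/2$ we have:

- (G1) $\gamma$ is positive, increasing and concave;
- (G2) $\kappa\mapsto\gamma(\kappa^2/2)$ is concave, as its second derivative is $2-2\kappa^{-2}-(1+\kappa^2)g(\kappa^2/2)<0$;
- (G3) $v\gamma'/\gamma=(1-vg)/\gamma$ is decreasing, and is less than $0.1693$ at $v=2$.

**Lemma 4.1** *Let $v=2y^2/t\ge2$. Then*
$$A(t)=2\sum_{j\ge1}\gamma(j^2v)e^{-j^2v}\le4e^{-v}\quad\text{and}\quad1-\frac{e^{2-v}}{60}\le\frac{P(\sqrt tS>y)}{A(t)}\le1.$$

**Proof:** The formula for $A$ follows by integrating (3.3). The bound on $A$ holds because $2\sum_{j\ge2}e^{-(j^2-1)v}\le1/(v+1)\le g(v)$.

The first two factorial moment measures of the points $t\ell_i$ are $ds/s$ on $s<t$ and $ds\,ds'/(ss')$ on $s+s'<t$. Thus $A(t)$ is the expected number of indices with $\sqrt{t\ell_i}M_i>y$. The expected number of pairs of such indices is
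$$\frac12\int_0^tA(t-s)\,dA(s)\le8\int_0^te^{-2y^2/(t-s)}\,d\big(e^{-2y^2/s}\big)=8e^{-2v}\int_0^\infty e^{-r-v^2/r}\,dr.$$
Here we used the bound on $A$ twice, with an integration by parts in between. The last integral decreases in $v$. It is a modified Bessel function, with value $0.0499\ldots$ at $v=2$. Since $A(t)\ge2\gamma(2)e^{-v}$ and $0.2e^{-2}/\gamma(2)<1/60$, the Bonferroni inequalities finish the proof. ∎

**Lemma 4.2** *Let $\tau>0$ and $q=\tau-1-\log\tau$. For $m\ge2$ and $k\ge0$,*
$$\pi_m(k)\le\tau^{k-1/2}\exp\Big(mq+\frac1{12m}+\frac1{22m\tau}\Big),\tag{4.7}$$
$$\pi_m(k)e^{-k/(2m)}\le\tau^k\exp\Big(\big(m+\tfrac12\big)q+\frac\epsilon m\Big),\qquad\epsilon=\frac\tau7-\frac16+\frac1{22\tau}.\tag{4.8}$$

**Proof:** Assume $k\le m$, and put $h=m-k+\frac12$ and $r=m\tau/h$. Use the Stirling bounds
$$m!\le\sqrt{2\pi m}\,(m/e)^me^{1/(12m)},\qquad(m-k)!\ge\sqrt{2\pi}\,(h/e)^he^{-1/(24h)}.$$
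They reduce (4.7) to $r/24-h^2r(r-1-\log r)\le1/22$. This is clear for $r\le1$. For $r>1$, the left side is at most $r/24-(r-1)^2/8\le13/288<1/22$.

For (4.8), apply (4.7) with $\tau e^{1/(2m)}$ in place of $\tau$, and use $m(e^{1/(2m)}-1)\le\frac12+\frac1{7m}$. ∎

From now on, we parametrize $\tau$ by $w\in(0,2]$ and write
$$\tau=\frac{2w}{e^{2w}-1},\qquad L=\coth w-\frac1w,\qquad\tilde\tau=\tau e^{2w}=1+w+wL.$$
The probability density $\tau e^{2ws}$ on $[0,1]$ has mean $(1+L)/2$. From $L'=1-L^2-2L/w$ one finds
$$q=\frac{w^2}2-\delta,\quad\text{where}\quad\delta=\int_0^wsL(s)^2\,ds.$$
The series $L=\sum_{i\ge1}2w/(w^2+\pi^2i^2)$ gives
$$\frac w{3+w^2/5}\le L\le\frac w3,\qquad|L'|\le\frac13,\qquad-L''\le\frac{2w}{15}.$$
Together with $\log(1+L)\ge2L/(2+L)$, this yields
$$\log(1+L)\ge\frac w3-\frac{w^2}{15},\qquad\delta\ge\frac{w^4}{36}\Big(1-\frac{4w^2}{45}\Big),\qquad-\log\tau\le w+\frac{w^2}6.\tag{4.9}$$

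**Lemma 4.3** *Let $y\ge3$ and $0<w\le2$.*

1. *We have*
$$\Big|e^{2wy}\sum_k\tau^kp_k(y)-\frac2{1+L}\Big|\le3\Big(\frac{\tilde\tau}{7.77}\Big)^y.$$
2. *If $y\ge20$ and $1\le m\le y^2$, then, with $c=0.69+2w/15$,*
$$\sum_k\big(k(k+1)-m\big)\tau^kp_k(y)\le\frac{2e^{-2wy}}{(1+L)^3}\Big(4y^2+2y(2+L^2)+c-m(1+L)^2\Big).$$
3. *The weights $\tau^kc_j(k)$ have total mass at most $e^{-2w(j-1)y}\sum_k\tau^kp_k(y)$. After normalization, their mean is at most $j\big(2y/(1+L)+1\big)$.*

**Proof:** Let $\phi(\lambda)=(e^\lambda-1)/\lambda$ and $\mu=\phi'/\phi$. For $\operatorname{Re}\lambda\le0$,
$$\int_0^\infty e^{\lambda y}\sum_k\tau^kp_k(y)\,dy=\frac{\tau\phi(\lambda)}{1-\tau\phi(\lambda)}.$$
Invert along the imaginary axis and close the contour to the right, along the half-lines $\operatorname{Im}\lambda=\pm(2l+1)\pi$. On these, the right side is bounded by one in modulus and tends to zero pointwise as $l\to\infty$. We obtain
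$$\sum_k\tau^kp_k(y)=\sum_{\lambda:\,\tau\phi(\lambda)=1}\frac{e^{-\lambda y}}{\mu(\lambda)}.\tag{4.10}$$

The real root is $\lambda=2w$, where $\mu=(1+L)/2$. For any root, $z=\lambda+\tau$ solves $ze^{-z}=\tau e^{-\tau}<1/e$. The nonreal solutions are a sequence $z_1,z_2,\dots$ and its conjugates, where $\operatorname{Im}z_l=2\pi l+\theta_l$ and $\theta_l=\arg z_l\in(0,\pi)$; see Corless et al. (1996). With $s=\pi/2-\theta_l$,
$$|z_l|=\frac{2\pi l+\theta_l}{\cos s}\ge2\pi l+\frac\pi2-s+\pi s^2\ge2\pi l+1.49.$$
At these roots, $|e^{-\lambda}|=e^{-2w}\tilde\tau/|z_l|$ and $|1/\mu|=|z_l-\tau|/|z_l-1|\le1.15$. Since $\sum_l(7.77/(2\pi l+1.49))^3\le1.3$, part 1 follows.

For part 2, apply $D^2+D-m$ to (4.10), where $D=\tau\,d/d\tau$ acts on each term as $-\mu^{-1}d/d\lambda$. This multiplies each term by
$$\frac{y^2}{\mu^2}+y\Big(\frac{3\mu'}{\mu^3}+\frac1\mu\Big)+\frac{3\mu'^2}{\mu^4}-\frac{\mu''}{\mu^3}+\frac{\mu'}{\mu^2}-m.$$
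At the real root, $\mu'=L'/4$ and $\mu''=L''/8$. With $(1+L)+(1+L)^{-1}\le2+L^2$, this gives the stated bound with $2/3+2w/15$ in place of $c$.

At the other roots, $|e^{-\lambda}|\le1/7$ and $|\lambda|\ge2\pi$. Since $\mu=(1-e^{-\lambda})^{-1}-\lambda^{-1}$, we have $|\mu'|,|\mu''|\le1$, and the multiplier is at most $3y^2$ in modulus. This justifies termwise differentiation. As $\tilde\tau\le4.08$ and $(1+L)^3/2\le1.82$, these roots add at most $1.82\cdot9y^2(4.08/7.77)^y<0.02$ to $c$.

For part 3, note that log-concavity of $p_k$ makes $p_{k+1}(t)/p_k(t)=\int_0^1p_k(t-s)/p_k(t)\,ds$ increasing in $t$. Consequently, for every $\tau\in(0,1]$,
$$\text{the law on the integers proportional to }\tau^kp_k(t)\text{ increases stochastically with }t.\tag{4.11}$$
Under $\tilde P$, let the steps of the walk have density $\tau e^{2ws}$, and put $O=\Sigma_{\nu_y}-y$. Then
$$\tilde P(\nu_y=k,\,O\in do)=\tau^ke^{2w(y+o)}\int_{y+o-1}^yp_{k-1}(t)\,dt\,do.$$
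By (4.11), $\tilde E(\nu_y\mid O=o)$ increases with $o$. At $o=0$, it is the mean of the weights $\tau^kp_k(y)$. The weights
$$\tau^kP(\nu_y=k)=\tilde E\big[e^{-2w(y+O)};\nu_y=k\big]$$
have mass at most $e^{-2wy}$, and arise by reweighting $\tilde P$ with a decreasing function of $O$. Hence both means are at most $\tilde E\nu_y$.

Given the previous position, $O$ is distributed as a step conditioned to lie below some level. So $\tilde EO\le(1+L)/2$, and Wald's identity gives $\tilde E\nu_y\le2y/(1+L)+1$. Since $\tau^kc_j(k)$ is a convolution of $j$ such sequences, part 3 follows. ∎

The next lemma performs the summation over the size of the tree.

**Lemma 4.4** *For integers $k\ge4$ and $1\le n\le k^2$,*
$$\sum_{m=1}^n\frac{\chi_m(k)}m\le\pi_n(k)e^{-k/(2n)}\,\gamma\Big(\frac{(k+3/2)^2}{2n}\Big).$$

**Proof:** Write $\sigma_m=\pi_m(k)e^{-k/(2m)}$ and $v_m=(k+3/2)^2/(2m)$. Both sides vanish for $n<k$, so it suffices to compare their increments for $k\le m\le k^2$. Put $s=k/m$, $t=k^2/m$, $v=v_m$ and $g=g(v)$.

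Since $-\log(1-1/m)\le\frac12(\frac1m+\frac1{m-1})$, we have $\sigma_{m-1}\le(1-s)e^s\sigma_m$. By (G1), $0<\gamma(v_{m-1})\le\gamma(v)+(1-vg)/(m-1)$. Furthermore,
$$e^{-s/2}\big(1-(1-s)e^s\big)=se^{s/2}-2\sinh\frac s2\ge\frac{s^2}2\Big(1+\frac s6\Big).$$
With $\beta=(1-s)e^{s/2}m/(m-1)$, it follows that
$$\frac m{\pi_m(k)}\big(\sigma_m\gamma(v_m)-\sigma_{m-1}\gamma(v_{m-1})\big)\ge(2-g)\frac t2\Big(1+\frac s6\Big)-\beta(1-vg).$$
We need the right side to be at least $\chi_m(k)/\pi_m(k)=t+s-1$. This is equivalent to $(\beta-Z)(1-vg)\le g\Delta$, where
$$Z=1-s+\frac{ts}6,\qquad\Delta=vZ-\frac t2\Big(1+\frac s6\Big)=\frac s2\Big\{\Big(3+\frac9{4k}\Big)Z-\frac{t(7-t)}6\Big\}.$$
Because $0\le1-vg\le g$, it is enough to show that $\Delta\ge\max(0,\beta-Z)$.

Now $Z=1-t(6-t)/(6k)\ge1-3/(2k)$, so $(3+\frac9{4k})Z\ge2.2$ for $k\ge4$. As $t(7-t)/6\le49/24$, we get $\Delta\ge0$. Next, $\beta\le1-s/2-3s^2/8+1/m$, so that
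$$\beta-Z\le\frac s2\Big\{1-\frac t3+\frac12\Big(1-\frac{3t}8\Big)_+\Big\}.$$
Since $1+t(5-t)/6+\frac12(1-3t/8)_+\le2.13$ for all $t$, also $\Delta\ge\beta-Z$. ∎

We now treat the three ranges of $y$.

**Lemma 4.5** *If $y\ge20$ and $1\le m\le y^2$, then*
$$P(K_m>y)\le\int_{m-1}^mP(\sqrt sM>y)\,ds.$$

**Proof:** The right side equals $\sum_jJ(m,jy)$, where
$$J(m,y)=\int_{m-1}^m2(4y^2/s-1)e^{-2y^2/s}\,ds>0.$$
We first prove that
$$I_1(m,y)\le e^{-y/(250m)}J(m,y).\tag{4.12}$$
We may assume $m>y$. Put $w=2y/m$, $v=2y^2/m\ge2$ and $\omega=2/y$. Then $\omega\le\min(w,0.1)$, $m=4/(w\omega)$ and $2v-1\ge3w/\omega$.

By Jensen's inequality,
$$J(m,y)\ge2(2v-1)\exp\Big(-v-\frac{mw^2}{4(m-1)}\Big).$$
The last factor in part 2 of Lemma 4.3, divided by $m$, is at most
$$2v-1+\frac{4w}3+\frac{w^3}6+\frac cm\le(2v-1)\Big(1+\frac{4\omega}9+\frac{\omega w^2}{18}+\frac{c\omega^2}{12}\Big).$$
Since $k(k+1)>m$ whenever $p_k(y)>0$, we may insert (4.7) into $I_1$. Using $mq-2wy=-v-m\delta$ and (4.9), we find that $\log(I_1/J)$ is at most
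$$-\frac w2+\frac{4\omega}9+\Big(\frac{17}{60}+\frac m{4(m-1)}+\frac\omega{18}\Big)w^2+\frac{c\omega^2}{12}+\frac{w\omega}4\Big(\frac1{12}+\frac1{22\tau}\Big)-\frac{w^3}{9\omega}\Big(1-\frac{4w^2}{45}\Big).$$
If $w\le0.2$, then $m\ge200$, $\tau\ge0.81$ and $c\le0.72$, and this expression is at most
$$-w/2+\tfrac49\min(w,0.1)+0.525w^2\le-w/500.$$
If $0.2<w<2$, then $m\ge21$, $\tau\ge0.074$ and $c\le1$, and it is at most
$$-0.48w+0.046+0.56w^2-0.71w^3\le-w/10.$$
This proves (4.12).

Now let $j\ge2$. The sequence $\chi_m(k)$ is nonnegative and non-increasing on $k\ge2\sqrt m$, because for such $k\le m$,
$$\frac{\chi_m(k+1)}{\chi_m(k)}\le\Big(1+\frac8{3k}\Big)\Big(1-\frac km\Big)\le1.$$
Let $\nu=\nu_{(j-1)y}$, with overshoot $O$, and let $u(t)=\sum_kp_k(t)$. Since $jy\ge2\sqrt m$, the strong Markov property and (4.11) give
$$I_1(m,jy)=E\sum_lp_l(y-O)\chi_m(l+\nu)\ge\frac{\min_{[y-1,y]}u}{u(y)}\,E\sum_lp_l(y)\chi_m(l+\nu).$$
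As $\nu$ is stochastically smaller than $\nu^{(j-1)}$, the last expectation is at least $I_j(m,y)$.

Letting $w\downarrow0$ in part 1 of Lemma 4.3 gives $|u(t)-2|\le3\cdot7.77^{-t}$ for $t\ge3$. The ratio above therefore exceeds $e^{-1/(250y)}$. Applying (4.12) at $jy$, with $jy/m\ge1/y$, we obtain $I_j(m,y)\le J(m,jy)$. Summing over $j$ proves the lemma. ∎

**Lemma 4.6** *If $3\le y\le20$ and $5\le n\le y^2$, then $B(n)\le\frac{59}{60}A(n)$.*

**Proof:** Fix $j$, and put $Y=jy$, $w=2Y/n$ and $v=2Y^2/n=wY\ge2$. Since $e^{-0.017}<59/60$, by Lemma 4.1 it suffices to prove
$$\sum_{m=1}^n\frac{I_j(m,y)}m\le2\gamma(v)e^{-v-0.017}.\tag{4.13}$$
The left side vanishes if $Y\ge n$. We may thus assume $0.1\le2/y\le w<2$.

Apply Lemma 4.4, which is allowed because only $k>y$ contribute, and then (4.8). For $y\ge3$ we have $L\ge2/(3y+0.8/y)\ge1/(2y-1)$. By part 3 of Lemma 4.3, the weights $\tau^kc_j(k)$ therefore have mean at most $2Y$. Jensen's inequality, (G2) and parts 1 and 3 of Lemma 4.3 now bound the left side of (4.13) by $2\gamma(v)e^{-v-\Omega}$, where
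$$\Omega=\log(1+L)-\frac{w^2}4+\Big(n+\frac12\Big)\delta-\frac\epsilon n-\eta-\rho,$$
$$\eta=\frac{3(1+L)}2\Big(\frac{\tilde\tau}{7.77}\Big)^y,\qquad\rho=\log\frac{\gamma\big(v(1+\frac3{4Y})^2\big)}{\gamma(v)}.$$

By (4.9), the first two terms of $\Omega$ sum to at least $w/3-19w^2/60$. By (G3),
$$\rho\le\frac{0.254}Y\le0.127w\quad\text{and}\quad\rho\le\log\frac{\gamma(25/8)}{\gamma(2)}\le0.065.$$
The function $\epsilon$ is convex in $w$. Its values at $w=0,1,2$ give $\epsilon\le0.024+0.43(w-1)_+$.

First let $w\le2/3$. From $n\ge4/w^2$ we get $n\delta\ge0.1067w^2$ and $\epsilon/n\le0.006w^2$. From $y\ge2/w$ we get $\eta\le\frac{11}6(0.234)^{2/w}\le0.053w^2$. Hence
$$\Omega\ge0.2063w-0.269w^2.$$
This concave function exceeds 0.017 at both $w=0.1$ and $w=2/3$.

Now let $w\ge2/3$. Then $n\ge\max(6/w,5)$, and (4.9) gives $(n+\frac12)\delta\ge0.159w^3$. Indeed, the resulting lower bound for $(n+\frac12)\delta/w^3$ is concave on either side of $w=6/5$, so it suffices to check $w=2/3$, $6/5$ and $2$. Furthermore,
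$$\eta\le\frac{3+w}2\Big(\frac{1+w+w^2/3}{7.77}\Big)^3\le0.055\max(w^2,w^3).$$
Here the polynomial, divided by $w^2$ or $w^3$, is convex, so it suffices to check $w=2/3$, $1$ and $2$.

For $2/3\le w\le1$ we obtain
$$\Omega\ge w/3-0.372w^2+0.159w^3-0.07\ge0.03,$$
since the cubic is increasing. For $w=1+t$ with $0\le t\le1$ we obtain
$$\Omega\ge w/3-0.317w^2+0.104w^3-0.07-0.086t\ge0.05-0.08t+0.104t^3\ge0.02.$$
This proves (4.13). ∎

**Lemma 4.7** *Let $n\le y^2$, and suppose that $y\le3$ or $n\le4$. Then*
$$B(n)\le3.22\,e^{-2y^2/n}\le\tfrac{59}{60}A(n).$$

**Proof:** The second inequality holds because $\frac{59}{30}\gamma(2)>3.22$. For the first, put $H_n(y)=B(n)e^{2y^2/n}$, and note that $B(n)=0$ for $y\ge n$.

By (4.5), $Q(y)=e^{-\tau y}V(y)$ equals 1 on $[0,1]$ and satisfies $Q'(y)=-zQ(y-1)$ for $y>1$. Since $h_y=-Q'(y)/Q(y)$, for $1\le y\le3$ we have
$$h_y=\frac{z-(y-2)_+z^2}{1-(y-1)z+\frac12(y-2)_+^2z^2}.\tag{4.14}$$
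From this and (2.2) we obtain three elementary cases:

- On $[\sqrt2,2]$, $H_2(y)=(1-y/2)e^{y^2}$. Its maximum, at $y=1+2^{-1/2}$, is less than 2.71.
- On $[\sqrt3,2]$, $H_3(y)=\big(\frac43-\frac y2-\frac29(y-1)^2\big)e^{2y^2/3}$. It decreases from a value less than 2.58.
- On $[3,4]$, $H_4(y)=(1-y/4)^3e^{y^2/2}$. It decreases from a value less than 1.41.

There remain $2\le y\le3$ and $3\le n\le9$. The case $n=9$ forces $y=3$, where (4.14) gives $H_9(3)<2.42$. For the other cases, note that $B(n)$ decreases in $y$. On an interval $[a,b]$, $H_n$ is therefore at most $e^{2b^2/n}$ times the value of $B(n)$ at $y=a$. These products, computed from (4.14) and rounded upward, are listed in Table 1. A dash means that $n>b^2$. All entries are less than 3.22. ∎

Table 1: Upper bounds for $H_n$ on $[a,b]$.

| $[a,b]$ | $n=3$ | $n=4$ | $n=5$ | $n=6$ | $n=7$ | $n=8$ |
|---|---|---|---|---|---|---|
| $[2,\,2.2]$ | 2.80 | 3.01 | – | – | – | – |
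| $[2.2,\,2.35]$ | 2.83 | 3.01 | 2.98 | – | – | – |
| $[2.35,\,2.5]$ | 3.03 | 3.18 | 3.12 | 3.04 | – | – |
| $[2.5,\,2.64]$ | 2.90 | 3.14 | 3.11 | 3.05 | – | – |
| $[2.64,\,2.8]$ | 2.69 | 3.18 | 3.20 | 3.15 | 3.09 | – |
| $[2.8,\,2.9]$ | 1.21 | 2.33 | 2.63 | 2.73 | 2.76 | 2.77 |
| $[2.9,\,3]$ | 0.45 | 2.06 | 2.51 | 2.66 | 2.72 | 2.75 |

**Proof of Theorem 3.1:** We reduce to the uniform case by the argument of Kulikov and Lopuhaä (2004). If $G_n$ is the empirical distribution function of the uniform variables $F(X_i)$, then $\hat G_n\circ F$ is a concave majorant of $F_n=G_n\circ F$. Replacing $X_i$ by $F(X_i)$ can therefore only increase $S_n$.

Put $y=x\sqrt n$, so that $n\le y^2$. If $y\le20$, then (4.6) and Lemmas 4.6, 4.7 and 4.1 give
$$P(S_n>x)\le B(n)\le\tfrac{59}{60}A(n)\le P(S>x).$$

Now fix $y>20$. Let $r_n=P(\sqrt nS_n\le y)$, with $r_0=1$, and let $r(t)=P(\sqrt tS\le y)$. In (2.1), condition on the length of the cycle containing 1, which is uniform on $\{1,\dots,n\}$. In (3.4), condition on $\ell_1$. This gives
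$$r_n=\frac1n\sum_{m=1}^nP(K_m\le y)\,r_{n-m},\qquad r(n)=\frac1n\int_0^nP(\sqrt sM\le y)\,r(n-s)\,ds.$$
For $m-1\le s\le m$ we have $r(n-s)\le r(n-m)$. Lemma 4.5 and induction on $n$ now show that $r_n\ge r(n)$ for all $n\le y^2$. ∎

**Proof of Theorem 3.2:** Again we may assume uniformity. The limit relation follows from Lemma 4.1, since $\gamma(v)\to2$. For $x\ge1$, the inequality follows from Theorem 3.1 and Lemma 4.1. For $x^2\le\log2$ it is trivial.

Let $\log2<x^2<1$, $y=x\sqrt n$ and $m=\lfloor y^2\rfloor$. Since $n\ge2$, we have $1\le m<n$. Bounding the terms of $B(n)$ beyond $m$ by those of the harmonic series gives
$$B(n)\le C-\log x^2,\quad\text{where}\quad C=B(m)+\frac1{m+1}+\log\frac{y^2}{m+1}.$$
The function $\psi(t)=4e^{-2t}+\log t$ decreases on $[\log2,1]$. By (4.6), it therefore suffices to show that $C\le\psi(1)=0.541\ldots$.

For $m=1$ we have $C\le\frac12$. For $m=2$,
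$$C=\frac43-\frac y2+\log\frac{y^2}3\le\frac43-\frac{\sqrt3}2<0.47.$$
For $m\ge3$, put $t=y^2/m\in[1,1+1/m]$, so that $C\le B(m)+\log t$.

If $3\le m\le8$, Lemma 4.7 gives $C\le3.22e^{-2t}+\log t$. This function is convex on $[1,4/3]$ and less than 0.52 at both endpoints.

If $m\ge9$, Lemmas 4.5, 4.6 and 4.1 give $B(m)\le A(m)\le4e^{-2t}$, so that $C\le\psi(t)$. Since $\psi$ is convex on $[1,10/9]$ and $\psi(10/9)<0.539$, we conclude that $C\le\psi(1)$. ∎

## References

Abramson, J. and Pitman, J. (2011) Concave majorants of random walks and related Poisson processes. *Combin. Probab. Comput.* **20** 651–682.

Balabdaoui, F. and Filali, K. (2012) Efficient computation of the cdf of the maximal difference between a Brownian bridge and its concave majorant. *J. Stat. Comput. Simul.* **82** 405–418. arXiv:1005.1307.

Balabdaoui, F. and Pitman, J. (2011) The distribution of the maximal difference between a Brownian bridge and its concave majorant. *Bernoulli* **17** 466–483. arXiv:0910.0405.

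Beare, B.K. (2021) Least favorability of the uniform distribution for tests of the concavity of a distribution function. *Stat* **10** e376.

Carolan, C.A. (2002) The least concave majorant of the empirical distribution function. *Canad. J. Statist.* **30** 317–328.

Chassaing, P. and Marckert, J.-F. (2001) Parking functions, empirical processes, and the width of rooted labeled trees. *Electron. J. Combin.* **8** R14.

Corless, R.M., Gonnet, G.H., Hare, D.E.G., Jeffrey, D.J. and Knuth, D.E. (1996) On the Lambert W function. *Adv. Comput. Math.* **5** 329–359.

Durot, C. (2003) A Kolmogorov-type test for monotonicity of regression. *Statist. Probab. Lett.* **63** 425–433.

Dvoretzky, A., Kiefer, J. and Wolfowitz, J. (1956) Asymptotic minimax character of the sample distribution function and of the classical multinomial estimator. *Ann. Math. Statist.* **27** 642–669.

Elliott, G., Kudrin, N. and Wüthrich, K. (2022) Detecting p-hacking. *Econometrica* **90** 887–906.

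Fang, Z. (2019) Refinements of the Kiefer–Wolfowitz theorem and a test of concavity. *Electron. J. Stat.* **13** 4596–4645.

Kennedy, D.P. (1976) The distribution of the maximum Brownian excursion. *J. Appl. Probab.* **13** 371–376.

Kulikov, V.N. and Lopuhaä, H.P. (2004) Testing for a monotone density using $L_k$-distances between the empirical distribution function and its concave majorant. EURANDOM report.

Lambert, A. (2010) The contour of splitting trees is a Lévy process. *Ann. Probab.* **38** 348–395.

Massart, P. (1990) The tight constant in the Dvoretzky–Kiefer–Wolfowitz inequality. *Ann. Probab.* **18** 1269–1283.

Reeve, H.W.J. (2024) A short proof of the Dvoretzky–Kiefer–Wolfowitz–Massart inequality. arXiv:2403.16651.

Spitzer, F. (1956) A combinatorial lemma and its application to probability theory. *Trans. Amer. Math. Soc.* **82** 323–339.

Stephens, M.A. (1965) The goodness-of-fit statistic $V_N$: distribution and significance points. *Biometrika* **52** 309–321.

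Talagrand, M. (1994) Sharper bounds for Gaussian and empirical processes. *Ann. Probab.* **22** 28–76.
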